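\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbb{I}}
\allowdisplaybreaks

\begin{document}
\title{Computing approximate Nash equilibria of Markov games\\ under a probability criterion is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computation of $\epsilon$-Nash equilibria in finite nonstationary nonzero-sum Markov games. Each player maximizes the probability that her reward, accumulated until the first passage to a target set, reaches a goal. We assume that the target set is entered with probability at least $\beta$ at every step, and we count $1/\epsilon$ and $1/\beta$ in the input size. We prove that the problem is PSPACE-complete. Hardness holds for two players with two actions each and rational data written in unary. It concerns the first move of an arbitrary $\epsilon$-equilibrium in history-dependent policies, with no requirement of subgame perfection and no constraint on the payoffs. Hence no algorithm runs in time polynomial in the size of the model, $1/\epsilon$ and $1/\beta$, unless $\mathrm{P}=\mathrm{PSPACE}$. In contrast, such algorithms exist for the security levels of two-player games, and for $\epsilon$-equilibria of $N$-player games with perfect information. The proof encodes the sum-check protocol in continuation payoffs, in such a way that the play itself is drawn towards any error in the encoded computation.
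\end{abstract}

\section{Introduction}

Since Shapley \cite{Shapley} introduced stochastic games, two questions have been asked about each optimality criterion: whether equilibria exist, and whether they can be computed. For expected rewards both are well understood. Approximating a stationary equilibrium of a discounted game is PPAD-complete \cite{DGZ,Deng,JMS}. If policies may depend on time, backward induction reduces the problem to one-shot games \cite{KMS}. For fixed numbers of players and actions, this takes time polynomial in the size of the model, the effective horizon and $1/\epsilon$.

Under the probability criterion, a player maximizes the probability that her accumulated reward reaches a given goal. Zero-sum games with this criterion are studied by Huang, Guo and Peng \cite{HGP} in discrete time and by Bhabak and Saha \cite{BS} in continuous time. Wen et al.\ \cite{WGGZ} add stopping and give approximations with error bounds. For nonzero-sum games, Huang and Guo \cite{HG} prove the existence of a Nash equilibrium in the stationary model. Guo and Wen \cite{GW} extend existence to the nonstationary model and take up the question of efficient computation. Assuming that the target set is entered with probability at least $\beta>0$ at every step, they search a grid of policies for an $\epsilon$-Nash equilibrium. Their bound on the number of iterations is exponential in $1/\beta$.

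It is natural to ask for an algorithm that is polynomial in the size of the model, $1/\epsilon$ and $1/\beta$, and there are two reasons to expect one. First, although the exact one-player problem is PSPACE-complete on acyclic models \cite{HK}, the value is monotone in the remaining goal, and monotone dynamic programs can be approximated by short step functions \cite{Halman}. Second, a Nash equilibrium may rely on threats that are never carried out. Threats reduce the construction of equilibria to zero-sum problems in two-player repeated games \cite{LS} and in games with perfect information \cite{TR}. Known lower bounds for history-dependent equilibria do not answer the question. Those in \cite{UW,BHT} ask for an equilibrium with prescribed payoffs. The one in \cite{Borgs} concerns three or more players, where optimal threats are themselves hard to compute.

In this paper we show that no such algorithm exists unless $\mathrm{P}=\mathrm{PSPACE}$. From a quantified Boolean formula we build a game with two players and two actions each, with $\epsilon$ and $\beta$ inverse polynomial, in which the first move of \emph{every} $\epsilon$-Nash equilibrium reveals whether the formula is true (Theorem \ref{thm1}). We also give a matching polynomial-space algorithm, and polynomial-time algorithms for two-player security levels and for equilibria under perfect information (Theorem \ref{thm2}). Thus hardness appears with the smallest possible simultaneous move, although nearly optimal threats are easy to compute.

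The main difficulty is that an $\epsilon$-Nash equilibrium is almost unconstrained at histories of small probability. If backward induction evaluates an exponentially large formula, the players can change the result by behaving irrationally at a few such histories. We therefore let the continuation payoffs carry the messages of the sum-check protocol of Lund et al.\ \cite{LFKN} and Shamir \cite{Shamir}, in the form given by Shen \cite{Shen}. A consistent false message forces errors along most paths. An inconsistent message may be caused by a single remote error, and the equilibrium conditions then steer the play towards that error. In both cases the error is met with non-negligible probability.

Several ingredients come from earlier work. Interactive proofs were used for the values of succinctly described games against chance in \cite{CFLS}, and for average-case hardness of PPAD in \cite{CHK}. The simulation of gates by small games follows the idea of \cite{DGP}. The use of prime denominators to obtain unary data is due to Wojtczak \cite{Woj}.

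The paper is organized as follows. Section 2 gives the model and the computational problem. Section 3 constructs the protocol and the games that carry it out. Section 4 proves the hardness theorem, Section 5 gives the algorithms, and Section 6 contains two examples on the structure of equilibrium policies.

\section{The game model}

Let $I=\{1,\dots,N\}$. Following \cite{GW}, we consider the model
\[
\{S_n,\ D,\ A_n^k(i),\ p_n(j\mid i,\bm a),\ r_n^k(i,\bm a)\}_{n\ge0,\ k\in I}.
\]
Here $S_n$ is the state space at time $n$, $D\subseteq\bigcap_nS_n$ is the target set, and $A_n^k(i)$ is the finite action set of player $k$ at $i\in S_n$. The players choose actions $\bm a=(a^1,\dots,a^N)$ simultaneously and independently. Player $k$ then receives a nonnegative rational reward $r_n^k(i,\bm a)$, and the state moves according to $p_n(\cdot\mid i,\bm a)$. The vector $\bm\lambda\in\mathbb Q^N$ of remaining goals becomes $\bm\lambda-\bm r_n(i,\bm a)$.

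A policy $\pi^k=\{\pi_n^k\}$ assigns a mixed action to every history of states, goals and actions. Let $\Pi^k$ be the set of these policies, and let $\tau_D$ be the first time at which the state is in $D$. The probability criterion of player $k$ under $\bm\pi=(\pi^1,\dots,\pi^N)$ is
\[
F^k(i,\bm\lambda,\bm\pi):=\mathbb P^{\bm\pi}_{(i,\bm\lambda)}\Big(\sum_{n=0}^{\tau_D-1}r_n^k(i_n,\bm a_n)\ge\lambda^k\Big).
\]

\begin{definition}
A multipolicy $\bm\pi$ is an \emph{$\epsilon$-Nash equilibrium at $(i,\bm\lambda)$} if
\[
F^k(i,\bm\lambda,\bm\pi)\ge F^k(i,\bm\lambda,[\bm\pi^{-k},\pi'])-\epsilon\qquad\forall\,k\in I,\ \pi'\in\Pi^k,
\]
where $[\bm\pi^{-k},\pi']$ is obtained by replacing $\pi^k$ with $\pi'$. It is an \emph{$\epsilon$-Nash equilibrium} if this holds at every $(i,\bm\lambda)\in S_0\times\mathbb Q^N$.
\end{definition}

The second notion is the one in \cite{GW}. We prove the lower bound for the first, weaker notion and the upper bounds for the second. We use the assumption under which the algorithm of \cite{GW} is stated, and keep its name.

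\medskip
\noindent\textbf{Assumption B.} There is $\beta>0$ such that $p_n(D\mid i,\bm a)\ge\beta$ for all $n$, $i$ and $\bm a$.
\medskip

A model is \emph{finite} if its state spaces are finite, its data are rational and listed explicitly up to some time, and they do not change after that time. Its \emph{size} is the length of this list. A whole policy may have no short description, so we ask only for its beginning.

\medskip
\noindent\textsc{First Move}. \emph{Input:} a finite model satisfying Assumption B, a pair $(i_0,\bm\lambda_0)$, and the positive integers $1/\epsilon$ and $1/\beta$ in unary. \emph{Output:} the mixed actions at time $0$ of some $\epsilon$-Nash equilibrium at $(i_0,\bm\lambda_0)$.
\medskip

Our goal is to determine the complexity of this problem. We use the fact that deciding the truth of a quantified Boolean formula is PSPACE-complete \cite{SM}.

\section{Preliminaries}

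This section has two parts. We first turn a quantified formula into a computation on a tree in which a random walk finds errors. We then build a two-player game whose approximate equilibria perform both the computation and the walk.

\subsection{Ranked programs}

\begin{definition}
A \emph{ranked program} consists of an alphabet $\Sigma=\{0,\dots,M-1\}$, a rank function $\rk:\Sigma\to\{0,1,2\}$, and a finite acyclic directed graph with a root. Each inner vertex $v$ has a table $f_v:\Sigma^2\to\Sigma$ and two outgoing edges, numbered $0$ and $1$. Each edge carries an integer increment, written in binary. Each leaf $v$ has a table $f_v:\{0,1\}\to\Sigma$.
\end{definition}

A \emph{node} is a path from the root, written as a binary word $h$. Its children are $h0$ and $h1$. Given an initial counter $c_0\in\mathbb Z$, let $c(h)$ be $c_0$ plus the increments along $h$. A labelling $\ell$ of the nodes by symbols \emph{obeys the table} at a node $h$ ending in $v$ if
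\[
\ell(h)=f_v(\ell(h0),\ell(h1))\quad(v\text{ inner}),\qquad
\ell(h)=f_v(\II_{\{c(h)\ge0\}})\quad(v\text{ a leaf}).
\]
Exactly one labelling obeys all tables, and we denote it by $\val$. Let $d$ be the length of the longest path, and put $\eta:=1/(1000d)$.

\begin{definition}
Let $\ell$ be a labelling, and let $\sigma(j\mid h)$, $j=0,1$, be the transition probabilities of a random walk from nodes to their children. A node $h$ is \emph{sound} if the following hold.
\begin{description}
\item[(S1)] $\ell$ obeys the table at $h$, at its children and at its grandchildren.
\item[(S2)] If $h$ is inner and the labels of its children have different ranks, the walk moves to the child of higher rank with probability at least $1-\eta$. If the ranks are equal, both probabilities lie in $[1/3,2/3]$.
\end{description}
\end{definition}

\begin{proposition}\label{prop1}
Let $\Psi(w)$ be a quantified Boolean formula with $m_0\ge0$ free variables. One can construct in polynomial time a ranked program and distinct, polynomially bounded integers $b_1,\dots,b_{m_0}\ge0$ with the following properties. Let $w\in\{0,1\}^{m_0}$ and $c_0=\sum_lw_l2^{b_l}$, and let $\ell$ and $\sigma$ be arbitrary.
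\begin{description}
\item[(a)] If the root is sound and $\ell(00)=\val(00)$, then $\sigma(0\mid\mathrm{root})\ge1-\eta$ when $\Psi(w)$ is true, and $\sigma(0\mid\mathrm{root})\le\eta$ when it is false.
\item[(b)] If $\ell(00)\ne\val(00)$, the walk started at $00$ meets an unsound node with probability at least $1/60$.
\end{description}
\end{proposition}

\begin{proof}
\emph{Step 1: polynomials.} We may assume that $\Psi$ is in prenex form with at least one quantifier, and that its matrix is in conjunctive normal form with at most three occurrences of each variable. For the last property, replace the occurrences of a variable $z$ by new variables $z^{(1)},\dots,z^{(r)}$, quantified existentially and innermost, and add the implications $z\Rightarrow z^{(1)}\Rightarrow\dots\Rightarrow z^{(r)}\Rightarrow z$. Let $z_1,\dots,z_m$ be the variables, the free ones first and the others in the order of quantification.

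Put $J:=(m+1)(m-m_0)$. Let $\kappa\ge3$ be the least integer for which $\zeta:=3(2/3)^\kappa$ satisfies $J\zeta\le1/2$. Let $\FF$ be the field with $2^\kappa$ elements, which has polynomial size. We code its elements by $\kappa$-digit binary numbers, with $0$ and $1$ coded by themselves.

We use Shen's arithmetization \cite{Shen}. Let $P_J(z)$ be the product over the clauses of $1-\prod(1-\text{literal})$, where a literal is $z_i$ or $1-z_i$. Define $P_{J-1},\dots,P_0$ by
\begin{equation}\label{eq:shen}
P_j(z)=O_j\big(z_{i_j},\ P_{j+1}(z|_{i_j\leftarrow0}),\ P_{j+1}(z|_{i_j\leftarrow1})\big),
\end{equation}
where $z|_{i\leftarrow t}$ is $z$ with coordinate $i$ replaced by $t$. The operations are the following. For $i=m,m-1,\dots,m_0+1$, first linearize each of the $m$ variables, using $O(u,a,a')=(1-u)a+ua'$. Then quantify $z_i$, using $O=aa'$ for $\forall$ and $O=1-(1-a)(1-a')$ for $\exists$. Every $P_j$ has degree at most $3$ in each variable. Linearization preserves the values on $\{0,1\}^m$, so $P_0(w,0,\dots,0)$ is the truth value of $\Psi(w)$.

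\emph{Step 2: the counter as a memory.} A path through the program follows a fixed schedule, starting from $z=(w,0,\dots,0)$. In round $j<J$ it fetches $z_{i_j}$ and then overwrites it. In round $J$ it fetches, in order, the variable of every literal of the matrix.

Give each fetch its own block of $\kappa$ binary digits of the counter, with more significant blocks for earlier fetches. The \emph{source} of a fetch is the last preceding overwriting of its variable, or the initial assignment if there is none. An overwriting with value $t$ adds the code of $t$ to every block of which it is the source. The initial assignment is treated in the same way. It is the source of exactly one fetch of each variable, so $c_0$ has the stated form.

A fetch reads and clears its digits one at a time, from the most significant. Suppose that all digits are read correctly. Then each fetch returns the current value of its variable, and the counter lies in $[0,2^{b+1})$ when the digit of weight $2^b$ is about to be read.

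\emph{Step 3: the program.} The alphabet consists of \textsf{yes} and \textsf{no} (rank $0$), the univariate polynomials over $\FF$ of degree at most $3$ (rank $1$), and $\bot$ (rank $2$). Field elements are identified with constant polynomials. There are three kinds of \emph{main} vertices.

A \emph{read vertex}, for the digit of weight $2^b$, has two auxiliary children indexed by $e\in\{0,1\}$ and reached with increment $0$. Its table returns the argument of positive rank if there is exactly one, and $\bot$ otherwise. Edge $0$ of the auxiliary vertex $e$ has increment $-2^b$ and leads to a leaf, which returns \textsf{yes} if its argument is $e$ and \textsf{no} otherwise. Edge $1$ has increment $-e2^b$ and leads to the next main vertex, which records that the digit was $e$. The auxiliary vertex returns its second argument if the first is \textsf{yes}, and \textsf{no} otherwise.

A \emph{split vertex} is a triple $(j,u,A)$. Here $u$ is the value fetched in round $j<J$, and $A\subseteq\FF$ is the set of elements whose codes have a given prefix, with $|A|\ge2$. The fetch is followed by the \emph{top} split vertex $(j,u,\FF)$. The children of a split vertex correspond to the two halves $A_0,A_1$ of $A$. If a half is a singleton $\{t\}$, the edge overwrites $z_{i_j}$ with $t$ and leads to the first vertex of round $j+1$.

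Call the arguments $s_0,s_1$ of a split vertex \emph{compatible} if they are polynomials and some polynomial $s$ of degree at most $3$ agrees with $s_e$ on $A_e$ for $e=0,1$. Take such an $s$ of least degree. The table returns $s$ if $A\ne\FF$, and the constant $O_j(u,s(0),s(1))$ if $A=\FF$. On all other arguments it returns $\bot$.

A \emph{final leaf} ends round $J$. In that round the vertices record the product over the completed clauses and the partial product in the current clause. The final leaf returns the resulting constant $P_J(z)$, whatever its argument.

Each vertex records a position in the schedule and $O(\kappa)$ further bits, so the program has polynomial size. Note that the table of every main vertex takes only values of positive rank.

Finally we add a root, with zero increments on the new edges. Node $00$ is the first vertex of round $0$. Nodes $1$ and $01$ are leaves that return the zero polynomial. Node $0$ returns $\bot$ if its first argument is the constant $1$, and \textsf{no} otherwise. The table of the root is arbitrary.

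\emph{Step 4: true values.} Call a main node \emph{regular} if all digits were read correctly on the way to it. A regular node of round $j$ has a current point $z$, and for $j<J$ we put $G(t):=P_{j+1}(z|_{i_j\leftarrow t})$.

Suppose that (S1) holds at a regular read node, and let $e$ be the true digit. The auxiliary child $1-e$ is then labelled \textsf{no}. The read node, its auxiliary child $e$ and the next regular node all have the same label, of positive rank. Apply this to $\val$ and use (\ref{eq:shen}). By backward induction, $\val$ is the constant $P_j(z)$ at the regular read nodes, top split nodes and final leaves of round $j$. At any other regular split node it is a polynomial that agrees with $G$ on $A$.

In particular, $\val(00)$ is the truth value of $\Psi(w)$. Under the hypotheses of (a), node $1$ has rank $1$, while node $0$ has rank $2$ if $\Psi(w)$ is true and rank $0$ otherwise. This proves (a).

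\emph{Step 5: false polynomials.} Modify the walk so that, at a sound node whose children have different ranks, it always moves to the higher rank. The two walks can be coupled to agree with probability at least $1-d\eta$. Let $\chi(h)$ be the probability that the modified walk from $h$ meets only sound nodes. By Step 4, from a regular read node this walk either meets an unsound node or arrives at the next regular node, which has the same label.

We use the following consequence of the table of a split vertex.
\begin{itemize}
\item[($*$)] Suppose that a sound split node with $A\ne\FF$ is labelled by a polynomial that agrees with a polynomial $s$ on $A$. Then both children are labelled by polynomials that agree with $s$ on their halves, and each is chosen with probability in $[1/3,2/3]$.
\end{itemize}
Let $h$ be a regular read node, top split node or final leaf of round $j$, labelled by a polynomial different from $\val(h)$. We claim that
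\begin{equation}\label{eq:false}
\chi(h)\le(J-j)\zeta\le1/2 .
\end{equation}
We argue by backward induction. A final leaf with a wrong label is unsound, and a read node passes the claim to the next regular node. At a sound top split node the labels of the children are compatible. The polynomial $s$ differs from $G$, since $\ell(h)\ne\val(h)$. Hence $s(t)=G(t)$ for at most three values of $t$. By (S2) and ($*$), the walk reaches one of these through sound nodes with probability at most $3(2/3)^\kappa=\zeta$. If it reaches any other $t$ through sound nodes, it starts round $j+1$ at a regular node with a wrong polynomial label. This proves (\ref{eq:false}).

\emph{Step 6: the label $\bot$.} We show by backward induction that $\chi(h)\le53/54$ at every regular node labelled $\bot$. Unsound nodes, final leaves and read nodes are treated as before. At a sound split node with a child labelled $\bot$, the modified walk moves to such a child.

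There remains a sound split node whose children carry incompatible polynomials $s_0,s_1$. Then $|A|\ge8$, because any four values can be interpolated. Also $s_e\ne G$ for some $e$. Since $s_e$ and $G$ agree in at most three points, one of the four quarters of $A_e$ contains no such point. By (S2) and ($*$), with probability at least $1/27$ the walk enters that quarter or meets an unsound node first. From that quarter it either meets an unsound node or starts the next round with a wrong polynomial label. By (\ref{eq:false}), $1-\chi(h)\ge1/54$.

In (b), either $00$ is unsound, or its label is $\bot$ or a wrong polynomial. So the original walk meets an unsound node with probability at least $1/54-d\eta>1/60$.
\end{proof}

\subsection{Counter games}

A \emph{counter game} is a two-player game with additive payoffs, played on a finite acyclic graph with an integer counter $c$. At an inner vertex, each player chooses one of two actions. Each of the four cells gives a pair of payoffs, and either stops the game or leads to another vertex and adds an increment to $c$. At a leaf, called a \emph{test}, player 1 receives $20\,\II_{\{c\ge0\}}$, player 2 receives $0$, and the game stops. All actions are observed.

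Fix a pair of history-dependent policies. For every history $h$, including those of probability zero, let $x(h)$ and $y(h)$ be the largest expected future payoffs that players 1 and 2 can obtain from $h$ against the opponent's policy. We call them the \emph{values} at $h$. Let $\rho(h)\ge0$ be $x(h)+y(h)$ minus the sum of the expected future payoffs under the fixed policies.

The \emph{stage game} at $h$ is obtained by adding to each continuing cell the values at the next history. A player's value at $h$ is her best payoff in this game against the opponent's mixed action. Therefore $\rho(h)$ is the sum of the two players' regrets in the stage game and of $\sum_{h^+}\mathbb P(h^+\mid h)\rho(h^+)$, where $h^+$ ranges over the next histories. This gives two rules, which we use throughout.
\begin{description}
\item[(R1)] If an action has probability $p$ at $h$ and is worse than the other action by $\Delta$ in the stage game, then $p\Delta\le\rho(h)$.
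\item[(R2)] $\rho(h)\ge\sum_g\mathbb P(g\mid h)\rho(g)$ for every set of continuations $g$ of $h$, none of which extends another.
\end{description}

We now build a counter game from the program of Proposition \ref{prop1}. Put
\begin{gather*}
W:=2000d,\qquad T:=d(M^2+3M+6)+1,\qquad \Gamma:=50M^2+2W^3,\\
B:=2T\Gamma,\qquad K:=B^3,\qquad U:=2BK,\qquad E:=16U^2,\qquad L:=EK.
\end{gather*}
All these integers are polynomially bounded, and $\eta=2/W$.

There are four kinds of inner vertices, called \emph{gates}. In the tables below, continuing cells are marked by a star. In the first two gates, either player may be the row player, called the \emph{reader}. The column player is the \emph{writer}, and the reader's payoff is listed first. The parameters of a switch are integers with $|\theta|,|\alpha|\le\Gamma$.
\[
\begin{array}{c|cc}
\text{switch }(\theta,\alpha)&\sC&\sQ\\\hline
\sC&(0,0)^*&(0,-E)\\
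\sQ&(\theta,\alpha K)&(-L,\alpha K+L)
\end{array}
\qquad
\begin{array}{c|cc}
\text{reset}&\sC&\sQ\\\hline
\sC&(0,2B)^*&(0,0)\\
\sQ&(2U,-L)&(-L,0)
\end{array}
\]
In the other two gates, player 1 chooses the row.
\[
\begin{array}{c|cc}
\text{guard}&\sC&\sQ\\\hline
\sC&(0,0)^*&(0,1)\\
\sQ&(-2B,2)&(1,1)
\end{array}
\qquad
\begin{array}{c|cc}
\text{router}&\sC&\sQ\\\hline
0&(-2B,0)^*&(K,0)\\
1&(2B,0)^*&(-K,0)
\end{array}
\]
Play moves down the graph, and values are passed up. Roughly, a switch adds $\alpha$ to the writer's value when the reader's value is below $\theta$, and a reset sets the writer's value to zero. A router averages two values of player 1, and chooses a branch according to the values of player 2. A guard removes a threat that could stop the play at a router.

Replace each inner vertex of the program by a router and each leaf by a test. Consider an edge numbered $j$ from a vertex $v$ to a vertex $v'$. The cell $(j,\sC)$ of the router $v$ receives the increment of this edge, and leads to $v'$ through a chain of gates called a \emph{wire}. All other increments are zero.

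To define the wire, regard the table of $v'$ as a function $f$ on $\{0,\dots,M^2-1\}$. For an inner vertex, put $f(s_0+Ms_1):=f_{v'}(s_0,s_1)$. For a leaf, extend $f_{v'}$ arbitrarily. Define the step functions
\begin{align*}
\varphi_1(\xi)&:=20f(a)&&\text{if }-10\le\xi-20a<10,\quad 0\le a<M^2,\\
\varphi_2(\xi)&:=40M^js&&\text{if }-10\le\xi-20s<10,\quad s\in\Sigma,\\
\varphi_3(\xi)&:=2W^{3-\rk(s)}&&\text{if }-4\le\xi-40M^js<4,\quad s\in\Sigma.
\end{align*}
Extend $\varphi_1$ and $\varphi_2$ by their first value on the left and by $0$ on the right. Put $\varphi_3:=2$ at all other $\xi<50M^2$, and $\varphi_3:=0$ for $\xi\ge50M^2$. Each of these functions has the form $\varphi(\xi)=\sum_l\alpha_l\II_{\{\xi<\theta_l\}}$, with thresholds at least $8$ apart. The \emph{string} for $\varphi$ consists of the switches $(\theta_l,\alpha_l)$ in series. From $v'$ up to $v$, that is, in the reverse order of play, the wire consists of:
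\begin{enumerate}
\item a reset and then the string for $\varphi_1$, with player 2 as the writer;
\item a reset and then the string for $\varphi_2$, with player 1 as the writer;
\item a reset and then the string for $(-1)^j\varphi_3$, with player 2 as the writer;
\item a guard, if $j=0$.
\end{enumerate}
Every play visits at most $T$ vertices. The histories that end at routers and tests are identified with the nodes of the program.

The first lemma limits what can happen off the equilibrium path.

\begin{lemma}\label{lem1}
At every history $h$, both values lie in $[-B,2L]$ and are at most $U+B+\rho(h)$. At a guard, $y(h)\ge1$.
\end{lemma}

\begin{proof}
We show by induction that both values are at least $-t\Gamma$ when at most $t$ gates remain. The reader of a switch or reset, and player 1 at a guard, obtain a fraction of the next value by playing $\sC$. The writer of a reset and player 2 at a router obtain $0$ by playing $\sQ$, and player 2 at a guard obtains $1$. At a router, the average of the two rows gives player 1 a fraction of the average of her next values.

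At a switch, let $p$ be the probability that the reader plays $\sQ$. If $p\le1/K$, then $\sC$ gives the writer at least $-(t-1)\Gamma-|\alpha|$. If $p>1/K$, then $\sQ$ gives her at least $(\alpha K+L)/K-E=\alpha$. This proves the lower bound.

Along any continuation, the total payoff of each player is at most $2BT+BK+L\le2L$ in absolute value. The sum of the two payoffs is at most $2B$ in a continuing cell, and at most $B+BK$ in a stopping cell or at a test. Hence $x(h)+y(h)\le2BT+B+BK+\rho(h)\le U+\rho(h)$. Together with the lower bound, this gives the remaining claim.
\end{proof}

\begin{lemma}\label{lem2}
Let $h$ end at a switch or a reset, with $\rho(h)\le L^{-3}$, and let $h^+$ be the next history. Let $(\xi,\omega)$ and $(\xi^+,\omega^+)$ be the values of the reader and the writer at $h$ and $h^+$.
\begin{description}
\item[(a)] $\mathbb P(h^+\mid h)\ge1-3/K$ and $|\xi-\xi^+|\le1/K$.
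\item[(b)] At a reset, $0\le\omega\le1/K$.
\item[(c)] At a switch with $|\omega^+|\le B$, we have $|\omega-\omega^+-\mu\alpha|\le6B/K$ for some $\mu\in[0,1]$. One can take $\mu=1$ if $\xi^+\le\theta-1$, and $\mu=0$ if $\xi^+\ge\theta+1$.
\end{description}
\end{lemma}

\begin{proof}
Put $\delta:=L^{-3}$. For a switch let $e:=E$, and for a reset let $e:=2B$ and $\theta:=2U$. Let $p$ and $q$ be the probabilities with which the reader and the writer play $\sQ$. In both gates, the advantages of $\sC$ over $\sQ$ for the reader and the writer are
\[
\Delta_r=(1-q)(\xi^+-\theta)+qL,\qquad \Delta_w=(1-p)(\omega^++e)-pL .
\]

(a) Suppose that $q>4U/L$. Then $\Delta_r\ge1$ by Lemma \ref{lem1}, so $p\le\delta$. It follows that $\Delta_w\ge1/2$ and $q\le2\delta$, a contradiction. Hence $q\le4U/L=1/(4UK)$.

The writer thus plays $\sC$ with probability at least $1/2$, so $\Delta_w\ge-2\delta$. By Lemma \ref{lem1} and (R2),
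\[
(1-p)\omega^+\le U+B+(1-p)\rho(h^+)\le U+B+2\delta .
\]
Therefore $pL\le U+B+E+4\delta\le2E$, that is, $p\le2/K$. This gives the bound on $\mathbb P(h^+\mid h)$. It also gives $\rho(h^+)\le2\delta$, and so $|\xi^+|\le2U-1$. Both players use $\sC$ with probability at least $1/2$, so each value at $h$ is within $2\delta$ of the payoff of $\sC$. In particular, $|\xi-\xi^+|\le2Uq+2\delta\le1/K$.

(b) For either gate, if $\xi^+\le\theta-1$, then $\Delta_r\ge-2\delta$ implies $qL\ge1/4$. By (R1),
\begin{equation}\label{eq:indiff}
|\Delta_w|\le4L\delta\le1/K .
\end{equation}
At a reset the condition $\xi^+\le\theta-1$ always holds, and $\omega=\max\{\Delta_w,0\}$.

(c) The writer's payoff from $\sC$ is $(1-p)\omega^++\alpha pK$, and
\[
pK=\frac{(1-p)(\omega^++E)-\Delta_w}{E}\le1+\frac1K .
\]
If $\xi^+\le\theta-1$, the same identity and (\ref{eq:indiff}) give $pK\ge1-3/K$. If $\xi^+\ge\theta+1$, then $\Delta_r\ge1$, so $pK\le\delta K\le1/K$. In every case $|pK-\mu|\le3/K$ for a number $\mu$ as in the statement. The total error is at most $2B/K+3B/K+2\delta\le6B/K$.
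\end{proof}

Call a node $h$ \emph{sharp} if $|x(h)-20a|\le8$ for some integer $0\le a<M^2$. In that case put $\ell(h):=f(a)$, where $f$ is the table at $h$ in the form used above. Otherwise choose $\ell(h)$ arbitrarily. Every leaf is sharp and its label obeys the table.

\begin{lemma}\label{lem3}
Let $g$ be a history at the top of a wire numbered $j$, and let $h$ be the node at its bottom. Suppose that $\rho(g)\le L^{-6}$, and put $X:=x(g)$ and $Y:=(-1)^jy(g)$.
\begin{description}
\item[(a)] $\mathbb P(h\mid g)\ge1-3T/K$, $|X|\le B$ and $1.9\le Y\le B$.
\item[(b)] If $h$ is sharp, then $|X-40M^j\ell(h)|\le0.1$ and $|Y-2W^{3-\rk(\ell(h))}|\le0.1$.
\item[(c)] If $|X-40M^js|\ge7$ for all $s\in\Sigma$, then $Y\le2.1$.
\end{description}
\end{lemma}

\begin{proof}
First consider parts 1--3 of the wire, assuming only that $\rho\le L^{-4}$ at the top of part 3. We have $(1-3/K)^T\ge1/2$. By induction in the order of play, Lemma \ref{lem2}(a) and (R2) give $\rho\le2L^{-4}\le L^{-3}$ at every gate. So Lemma \ref{lem2} applies throughout. The errors in that lemma add up to at most $6BT/K<0.01$.

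Now follow the values upward through one part, with step function $\varphi$. Let $\xi$ be the reader's value below this part. It changes by less than $0.01$ within the part. The writer's value is first reset, and then stays at most $T\Gamma+1\le B$ in absolute value. Every switch with $|\theta_l-\xi|\ge3/2$ acts with $\mu=\II_{\{\xi<\theta_l\}}$, and there is at most one other switch. Hence the writer's value above the part is within $0.01$ of the convex hull of the values of $\varphi$ on $(\xi-3/2,\xi+3/2)$.

Whatever the values at $h$, the value of player 1 above part 2 is therefore within $0.01$ of $[0,40M^j(M-1)]$. It follows that $(-1)^j$ times the value of player 2 above part 3 is within $0.01$ of $[2,2W^3]$. If $h$ is sharp, each of the three step functions is constant on the relevant interval. The three parts then write $20\ell(h)$, $40M^j\ell(h)$ and $(-1)^j2W^{3-\rk(\ell(h))}$, up to $0.01$. If the value of player 1 above part 3 is at distance at least $6$ from all the numbers $40M^js$, then $\varphi_3=2$ on the relevant interval. This proves the lemma for $j=1$.

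For $j=0$ it remains to treat the guard. Let $x^+,y^+$ be the values below it, let $p,q$ be the probabilities of $\sQ$ for players 1 and 2, and put $\delta:=L^{-6}$. The advantages of $\sC$ are
\[
\Delta_1=(1-q)(x^++2B+1)-1,\qquad \Delta_2=1+(1-p)(y^+-2).
\]
If $\Delta_2\ge1/2$, then $q\le2\delta$, hence $\Delta_1\ge1/2$ by Lemma \ref{lem1}, and hence $p\le2\delta$. Since $y^+\ge-B$, this implication rules out $1-p\le1/(2B+4)$. So $\Delta_1\ge-(2B+4)\delta\ge-1/2$, and $x^+\le2L$ gives $1-q\ge1/(6L)$.

The play thus passes the guard with probability at least $L^{-2}$. By (R2), $\rho\le L^{-4}$ below the guard, and the preceding analysis applies there. It gives $y^+\ge1.99$, so $\Delta_2\ge1/2$ and $p,q\le2\delta$. Consequently the guard stops the play with probability less than $3/K$ and changes each value by less than $1/K$. This proves the lemma for $j=0$.
\end{proof}

For an inner node $h$, let $\sigma(j\mid h)$ be the probability that player 1 chooses row $j$. Let $g_j$ be the history at the top of wire $j$ out of $h$, and put $X_j:=x(g_j)$ and $Y_j:=(-1)^jy(g_j)$.

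\begin{lemma}\label{lem4}
Let $h$ be an inner node with $\rho(h)\le L^{-9}$. Then Lemma \ref{lem3} applies to both wires, and for $j=0,1$,
\begin{gather}
\Big|x(h)-\frac{X_0+X_1}2\Big|\le1,\qquad
\Big|\sigma(j\mid h)-\frac{Y_{1-j}}{Y_0+Y_1}\Big|\le L^{-8},\label{eq:router}\\
\rho(hj)\le L^3\rho(h),\qquad
\rho(h)\ge(1-\eta)\big[\sigma(0\mid h)\rho(h0)+\sigma(1\mid h)\rho(h1)\big].\label{eq:super}
\end{gather}
\end{lemma}

\begin{proof}
Put $\delta:=L^{-9}$ and $\sigma_j:=\sigma(j\mid h)$, and let $q$ be the probability of $\sQ$. The advantages of row $1$ over row $0$, and of $\sC$ over $\sQ$, are
\[
\Delta_1=(1-q)(X_1-X_0+4B)-2qK,\qquad \Delta_2=\sigma_0Y_0-\sigma_1Y_1 .
\]
Lemma \ref{lem1} applies at both $g_j$, and in particular $Y_0\ge1$. By (R2), Lemma \ref{lem3} applies to wire $j$ as soon as $\sigma_j(1-q)\ge L^{-3}$. We exclude three cases.

If $1-q<1/L$, then $\Delta_1\le3-K\le-1$, so $\sigma_1\le\delta$. Then $\Delta_2\ge1/2$ and $q\le2\delta$, a contradiction. Hence $1-q\ge1/L$.

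If $\sigma_1<L^{-2}$, then Lemma \ref{lem3} gives $X_0\le B$. Also $\Delta_2\ge1/2$, so $q\le2\delta$. Since $X_1\ge-B$, we get $\Delta_1\ge1$ and $\sigma_0\le\delta$, a contradiction.

If $\sigma_0<L^{-2}$, then Lemma \ref{lem3} gives $Y_1\ge1$. Since $Y_0\le2L$, we get $\Delta_2\le-1/2$ and $1-q\le2\delta$, again a contradiction.

Thus $\sigma_0,\sigma_1\ge L^{-2}$, Lemma \ref{lem3} applies to both wires, and $|\Delta_1|\le L^{-7}$. From $2B\le X_1-X_0+4B\le6B$ we obtain $1/L\le q\le4B/K$. Hence $|\Delta_2|\le L^{-8}$, which gives the second inequality in (\ref{eq:router}). The value $x(h)$ is within $L^{-7}$ of the average of the two rows, which is $(1-q)(X_0+X_1)/2$. Since $qB\le4/B$, this gives the first inequality. Finally,
\[
\mathbb P(hj\mid h)\ge\sigma_j(1-4B/K)(1-3T/K)\ge(1-\eta)\sigma_j\ge L^{-3},
\]
and (\ref{eq:super}) follows from (R2).
\end{proof}

\begin{proposition}\label{prop2}
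Start the counter game with $c_0=\sum_lw_l2^{b_l}$. If $\rho(\mathrm{root})\le L^{-26}$, then $\sigma(0\mid\mathrm{root})\ge1-\eta$ when $\Psi(w)$ is true, and $\sigma(0\mid\mathrm{root})\le\eta$ when it is false.
\end{proposition}

\begin{proof}
(1) We first show that a node $h$ which is not sharp satisfies
\begin{equation}\label{eq:blur}
\rho(h)\ge(1-\eta)^{2t}L^{-9}>L^{-10},
\end{equation}
where $t\le d$ is its height. We use induction on $t$. Such a node is inner, and we may assume that $\rho(h)\le L^{-9}$. If each $X_j$ were within $7$ of some $40M^js_j$, then (\ref{eq:router}) would put $x(h)$ within $8$ of $20(s_0+Ms_1)$. So for some $j$, the number $X_j$ is at distance at least $7$ from every $40M^js$.

By Lemma \ref{lem3}, the child $hj$ is not sharp and $Y_j\le2.1$. If the other child is sharp, then $Y_{1-j}\ge2W-0.1$, and (\ref{eq:router}) gives $\sigma(j\mid h)\ge1-2/W=1-\eta$. In either case the children that are not sharp have total probability at least $1-\eta$ under $\sigma$. Now (\ref{eq:blur}) follows from (\ref{eq:super}).

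(2) Next we show that every node $h$ with $\rho(h)\le L^{-19}$ is sound for $(\ell,\sigma)$. By (\ref{eq:super}), $\rho\le L^{-10}$ at $h$ and at its descendants within three generations. All of them are sharp by (\ref{eq:blur}). Let $g$ be an inner node among $h$, its children and its grandchildren. By Lemma \ref{lem3}(b) and (\ref{eq:router}), $x(g)$ is within $2$ of $20(\ell(g0)+M\ell(g1))$. So $\ell$ obeys the table at $g$, and (S1) holds.

If $h$ is inner, then $Y_j$ is within $0.1$ of $2W^{3-\rk(\ell(hj))}$. When the two ranks are equal, (\ref{eq:router}) puts both probabilities in $[1/3,2/3]$. When child $j$ has the higher rank, $Y_j/Y_{1-j}\le1.1/W$, so $\sigma(j\mid h)\ge1-\eta$. This is (S2).

(3) By (2) the root is sound, and by (\ref{eq:super}) we have $\rho(00)\le L^{-20}$. Suppose that $\ell(00)\ne\val(00)$. By Proposition \ref{prop1}(b) and (2), the walk $\sigma$ from $00$ meets a node with $\rho>L^{-19}$ with probability at least $1/60$. Before the first such node, (\ref{eq:super}) holds at every step. Hence
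\[
\rho(00)\ge(1-\eta)^dL^{-19}/60>L^{-20},
\]
a contradiction. So $\ell(00)=\val(00)$, and Proposition \ref{prop1}(a) completes the proof.
\end{proof}

\section{The hardness of computing an $\epsilon$-Nash equilibrium}

We now realize the counter game in the model of Section 2 and obtain the main result.

\begin{theorem}\label{thm1}
From a quantified Boolean formula $\Psi(w)$ with $m_0\ge0$ free variables, one can construct in polynomial time a finite two-player model, a state $i_0$, numbers $\epsilon,\beta>0$, positive integers $\Lambda,R$ and distinct powers $2^{b_1},\dots,2^{b_{m_0}}$ such that the following assertions hold.
\begin{description}
\item[(a)] Assumption B holds, and each player has at most two actions at every state. The numbers $1/\epsilon$, $1/\beta$, $\Lambda$, and the numerators and denominators of all rewards and transition probabilities, are integers bounded by a polynomial in the length of $\Psi$.
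\item[(b)] For $w\in\{0,1\}^{m_0}$, let $\bm\lambda(w):=(\Lambda-\sum_lw_l2^{b_l}/R,\ 1)$. Every $\epsilon$-Nash equilibrium $\bm\pi$ at $(i_0,\bm\lambda(w))$ satisfies
\[
\pi_0^1(0\mid i_0,\bm\lambda(w))\ \begin{cases}\ge0.99&\text{if $\Psi(w)$ is true},\\ \le0.01&\text{if $\Psi(w)$ is false}.\end{cases}
\]
\end{description}
Consequently, \textsc{First Move} is PSPACE-hard, even for two players with two actions each and with all numerators and denominators written in unary.
\end{theorem}

\begin{proof}
(a) Take the counter game of Section 3. Choose a polynomially bounded $s\ge1$ such that all increments, and all counter values that can occur for any $w$, are less than $2^s$ in absolute value. Let $\nu_1,\dots,\nu_s$ be the first $s$ primes, and put $R:=\nu_1\cdots\nu_s\ge2^s$.

Let $\Delta$ be an increment. By the Chinese remainder theorem there are integers $0\le a_l<\nu_l$ such that $\sum_la_l/\nu_l-\Delta/R$ is an integer. Thus
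\begin{equation}\label{eq:crt}
s+\frac\Delta R=a_0+\frac{a_1}{\nu_1}+\dots+\frac{a_s}{\nu_s}
\end{equation}
for an integer $a_0$. Since $|\Delta|<R$, we have $0\le a_0\le s$.

The model simulates $T$ steps of the counter game, each in $s+1$ periods. The players choose their actions in the first period of a step, and have a single action in the other periods. A visit to a test is a step without choices. A play that has stopped is completed by idle steps. Both kinds of step have increment $0$.

The state records the current vertex, or the fact that the play has stopped and whether it did so at a test. It also records the cell chosen in the current step and the totals $g_1,g_2\in[-2L,2L]\cap\mathbb Z$ of the cell payoffs so far, not including the payoff of a test. There are polynomially many states, and we keep those reachable from the initial state $i_0$, which represents the root. During a step with increment $\Delta$, player 1 receives the $s+1$ terms on the right of (\ref{eq:crt}), one in each period. Player 2 receives nothing.

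Let $D$ consist of one absorbing state. Put $n_1:=T(s+1)$ and $\beta:=1/(2n_1)$. In each of the first $n_1$ periods, the system moves to $D$ with probability $\beta$, and otherwise continues the simulation. At time $n_1$ there is no reward, and the system moves as follows:
\begin{itemize}
\item with probability $(2L+g_1)/(20L)$, to a state with rewards $(2,0)$;
\item with probability $(2L+g_2)/(20L)$, to a state with rewards $(0,1)$;
\item with probability $1/L$ if the play ended at a test, and $0$ otherwise, to a state with rewards $(1,0)$;
\item with the remaining probability, which is at least $1/2$, to $D$.
\end{itemize}
Each of the three new states leads to $D$. Finally put $\Lambda:=sT+1$ and $\epsilon:=L^{-28}$. Then (a) holds.

(b) Start from $(i_0,\bm\lambda(w))$. By (\ref{eq:crt}), the remaining goal of player 1 at time $n_1$ is $1-c/R\in(0,2)$, where $c$ is the final counter of the counter game started at $c_0=\sum_lw_l2^{b_l}$. Rewards are nonnegative, so neither player has reached her goal by then, and both fail if $D$ is entered earlier. The reward $(2,0)$ makes only player 1 succeed, and the reward $(0,1)$ makes only player 2 succeed. The reward $(1,0)$ makes player 1 succeed exactly when $c\ge0$.

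The feasible histories from $(i_0,\bm\lambda(w))$ at which a choice is made correspond bijectively to the histories of the counter game that end at gates. So the two games have the same policies. If $u^k(\bm\pi)$ is the expected payoff of player $k$ in the counter game, then
\[
F^k(i_0,\bm\lambda(w),\bm\pi)=(1-\beta)^{n_1}\,\frac{2L+u^k(\bm\pi)}{20L},\qquad k=1,2.
\]
Since $(1-\beta)^{n_1}\ge1/2$, an $\epsilon$-Nash equilibrium at $(i_0,\bm\lambda(w))$ has $\rho(\mathrm{root})\le80L\epsilon\le L^{-26}$. Proposition \ref{prop2} gives (b).

For the last assertion take $m_0=0$. The initial goal is then $(\Lambda,1)$, and every solution of \textsc{First Move} decides whether $\Psi$ is true.
\end{proof}

\begin{remark}
Because of the gap in (b), even sampling the first action of some $\epsilon$-equilibrium in randomized polynomial time would imply $\mathrm{BPP}=\mathrm{PSPACE}$. The time can be included in the state, so Theorem \ref{thm1} also holds for stationary models. Only player 1 needs a nontrivial goal, since player 2 simply maximizes the probability of visiting one state.
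\end{remark}

\section{Algorithms}

In this section we give the matching upper bound and two tractable cases. The methods are standard: backward induction \cite{KMS}, rounding of monotone functions \cite{Halman}, and threats \cite{TR}.

Let $H$ be the least integer with $(1-\beta)^H\le\epsilon/4$, and put $\gamma:=\epsilon/(4H)$. Write $\lfloor\cdot\rfloor_\gamma$ for rounding down to a multiple of $\gamma$.

\medskip
\noindent\textbf{Algorithm 1} (a Markov policy, evaluated at a given $(n,i,\bm\lambda)$).
\begin{description}
\item[Step I.] If $n\ge H$ or $i\in D$, return $u_n^k(i,\bm\lambda):=\II_{\{\lambda^k\le0\}}$ for $k\in I$, together with fixed actions.
\item[Step II.] Otherwise compute, by recursive calls, the one-shot game with payoffs
\[
\sum_jp_n(j\mid i,\bm a)\,u_{n+1}^k(j,\bm\lambda-\bm r_n(i,\bm a)),\qquad k\in I .
\]
\item[Step III.] Enumerate the profiles of mixed actions whose probabilities are multiples of $\gamma/(2\sum_k|A_n^k(i)|)$. Return the first $\gamma$-equilibrium, and let $u_n^k(i,\bm\lambda)$ be its payoff to player $k$, rounded down to a multiple of $\gamma$.
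\end{description}

The model has \emph{perfect information} if at each time and state at most one player has more than one action. Suppose that this holds or that $N=2$. For a function $G$ of the action profile, let $\mathcal V^k[G]$ be the value of the one-shot game in which player $k$ maximizes $G$ and the others minimize it. This is a maximum or a minimum under perfect information, and the value of a matrix game if $N=2$.

\medskip
\noindent\textbf{Algorithm 2} (security levels).
\begin{description}
\item[Step I.] If $n=H$ or $i\in D$, put $v_n^k(i,t):=\II_{\{t\le0\}}$.
\item[Step II.] For $n=H-1,\dots,0$, $i\in S_n\setminus D$ and $k\in I$, compute the list of jumps of the function $t\mapsto v_n^k(i,t):=\lfloor\mathcal V^k[G^k_{n,i,t}]\rfloor_\gamma$, where
\[
G^k_{n,i,t}(\bm a):=\sum_jp_n(j\mid i,\bm a)\,v_{n+1}^k(j,t-r_n^k(i,\bm a)).
\]
\end{description}

\begin{theorem}\label{thm2}
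Consider finite models under Assumption B. The following assertions hold, where ``polynomial'' refers to the size of the model, $1/\epsilon$, $1/\beta$ and the length of the goal or history at which a function is evaluated.
\begin{description}
\item[(a)] For any number of players and actions, Algorithm 1 evaluates a Markov $\epsilon$-Nash equilibrium in polynomial space. Hence \textsc{First Move} is PSPACE-complete.
\item[(b)] If $N=2$, Algorithm 2 runs in polynomial time, and $v_0^k(i,\lambda^k)$ is within $\epsilon$ of the security level $\sup_{\pi^k}\inf_{\bm\pi^{-k}}F^k(i,\bm\lambda,\bm\pi)$ for all $(i,\bm\lambda)$.
\item[(c)] Under perfect information, for any $N$, a deterministic history-dependent $\epsilon$-Nash equilibrium can be constructed and evaluated in polynomial time.
\end{description}
\end{theorem}

\begin{proof}
Ignoring the rewards from time $H$ on lowers each $F^k$ by at most $(1-\beta)^H\le\epsilon/4$. It is therefore enough to obtain accuracy $\epsilon/2$ in the truncated game.

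(a) Rounding an exact equilibrium of the one-shot game to the grid changes every payoff, including those of deviations, by at most $\gamma/2$. So Step III succeeds. By backward induction, the truncated payoff of player $k$ from time $n$ under the resulting multipolicy is at least $u_n^k$. Her payoff under any unilateral deviation is at most $u_n^k+2\gamma(H-n)$. Thus no deviation gains more than $2\gamma H=\epsilon/2$.

The recursion has depth at most $H$. Each level stores a goal vector, a one-shot game and a grid point, all of polynomial length. Together with Theorem \ref{thm1}, this proves (a).

(b) The operator $\mathcal V^k$ is monotone. Hence each $v_n^k(i,\cdot)$ is a nonincreasing left-continuous step function with at most $1/\gamma$ jumps. Its jumps are among the jumps of the functions $v_{n+1}^k(j,\cdot)$, shifted by the rewards $r_n^k(i,\bm a)$. These candidates are polynomially many, and each is a sum of at most $H$ rewards. So Step II needs polynomially many evaluations of $\mathcal V^k$, each of which takes polynomial time.

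Without rounding, the recursion gives the value of the truncated zero-sum game. Since $\mathcal V^k$ is nonexpansive, rounding changes this value by at most $H\gamma=\epsilon/4$.

(c) Algorithm 2 runs in polynomial time for the same reason. Let the player $k$ who moves at $(n,i,\bm\lambda)$, $n<H$, choose the first action that maximizes $G^k_{n,i,\lambda^k}$. If some player $k$ is the first to depart from this rule, then from that time on all other players choose actions that minimize $G^k_{n,i,\lambda^k}$. From time $H$ on, use fixed actions.

Under the prescribed play, $v_n^k(i_n,\lambda_n^k)$, stopped at $\min\{\tau_D,H\}$, is a submartingale. So at any history without a deviation, the conditional truncated payoff of player $k$ is at least $v_n^k(i_n,\lambda_n^k)$. If she first deviates at that history, the same process gains at most $\gamma$ in conditional expectation at that step and at each later step. Her payoff is then at most $v_n^k(i_n,\lambda_n^k)+H\gamma$. Hence no deviation gains more than $\epsilon/4$ in the truncated game.
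\end{proof}

\begin{remark}
Two features of Theorem \ref{thm1} are explained by Algorithm 1. Take two players with two actions each. If $\beta$ is fixed, then $H=O(\log(4/\epsilon))$ and the algorithm runs in quasi-polynomial time. If the rewards are polynomially bounded integers, only polynomially many goals are reachable from a given one, and storing the results of the recursive calls gives polynomial time. This is why our instances have a small $\beta$ and rewards with many different denominators. We do not know the complexity of the problem when $\epsilon$ is fixed and $\beta$ is inverse polynomial.
\end{remark}

\section{Examples}

In this section we apply Theorem \ref{thm1} to formulas with free variables. The resulting games show how complicated an $\epsilon$-Nash equilibrium in the sense of \cite{GW} must be as a function of the initial goal.

\begin{example}[Exponentially many policy changes]
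In the equilibrium of Theorem \ref{thm2}(c), the first action is a step function of the mover's own goal with polynomially many jumps. With simultaneous moves, no equilibrium of this form need exist.

Let $\Psi(w)$ state that $w_1+\dots+w_{m_0}$ is odd, using existential variables for the partial sums modulo $2$. The size of the model in Theorem \ref{thm1}, and the numbers $1/\epsilon$ and $1/\beta$, are polynomial in $m_0$. Arrange the $2^{m_0}$ goals $\lambda^1(w)$ in increasing order. Two vectors $w$ that differ only in the coordinate with the smallest $b_l$ give adjacent goals, and they have opposite parity. Hence, in every $\epsilon$-Nash equilibrium, the function
\[
\lambda^1\longmapsto\pi_0^1(0\mid i_0,(\lambda^1,1))
\]
passes between $[0,0.01]$ and $[0.99,1]$ at least $2^{m_0-1}$ times. This conclusion needs no complexity assumption.
\end{example}

\begin{example}[No short description]
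Fix a language in PSPACE. For each $m_0$, the reduction of \cite{SM}, with the input bits left as free variables, gives a formula $\Psi(w)$ of polynomial length that is true exactly for the words of length $m_0$ in the language. Apply Theorem \ref{thm1} to these formulas.

Suppose that each of the resulting games had an $\epsilon$-Nash equilibrium whose first mixed action at $(i_0,\bm\lambda(w))$ could be computed from $\bm\lambda(w)$, to within $1/3$, by a Boolean circuit of size polynomial in $m_0$. The map $w\mapsto\bm\lambda(w)$ is computable in polynomial time, so the language would have circuits of polynomial size. Therefore, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, there are families of two-player games with two actions whose $\epsilon$-Nash equilibria have no polynomial-size circuits, however much time is spent in finding them.
\end{example}

\begin{thebibliography}{99}
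\bibitem{BS} A. Bhabak, S. Saha, Continuous-time zero-sum games with probability criterion, Stoch. Anal. Appl. 39 (2021) 1130--1143.
\bibitem{Borgs} C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, C. Papadimitriou, The myth of the folk theorem, Games Econom. Behav. 70 (2010) 34--43.
\bibitem{BHT} L. Brice, T. A. Henzinger, K. S. Thejaswini, Algorithms for equilibria in concurrent stopping games, arXiv:2607.24219 (2026).
\bibitem{CHK} A. R. Choudhuri, P. Hub\'a\v{c}ek, C. Kamath, K. Pietrzak, A. Rosen, G. N. Rothblum, Finding a Nash equilibrium is no easier than breaking Fiat--Shamir, in: Proc. STOC, 2019.
\bibitem{CFLS} A. Condon, J. Feigenbaum, C. Lund, P. Shor, Random debaters and the hardness of approximating stochastic functions, SIAM J. Comput. 26 (1997) 369--400.
\bibitem{DGP} C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou, The complexity of computing a Nash equilibrium, SIAM J. Comput. 39 (2009) 195--259.
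\bibitem{DGZ} C. Daskalakis, N. Golowich, K. Zhang, The complexity of Markov equilibrium in stochastic games, arXiv:2204.03991 (2022).
\bibitem{Deng} X. Deng, N. Li, D. Mguni, J. Wang, Y. Yang, On the complexity of computing Markov perfect equilibrium in general-sum stochastic games, arXiv:2109.01795 (2021).
\bibitem{GW} X. Guo, X. Wen, Nonstationary nonzero-sum Markov games under a probability criterion, arXiv:2505.10126 (2025).
\bibitem{HK} C. Haase, S. Kiefer, The odds of staying on budget, in: Proc. ICALP, 2015; arXiv:1409.8228.
\bibitem{Halman} N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM J. Discrete Math. 28 (2014) 1725--1796.
\bibitem{HG} X. Huang, X. P. Guo, Nonzero-sum stochastic games with probability criteria, Dyn. Games Appl. 10 (2020) 509--527.
\bibitem{HGP} X. Huang, X. P. Guo, J. Peng, A probability criterion for zero-sum stochastic games, J. Dyn. Games 4 (2017) 369--383.
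\bibitem{JMS} Y. Jin, V. Muthukumar, A. Sidford, The complexity of infinite-horizon general-sum stochastic games, arXiv:2204.04186 (2022).
\bibitem{KMS} M. Kearns, Y. Mansour, S. Singh, Fast planning in stochastic games, in: Proc. UAI, 2000.
\bibitem{LS} M. L. Littman, P. Stone, A polynomial-time Nash equilibrium algorithm for repeated games, Decis. Support Syst. 39 (2005) 55--66.
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, J. ACM 39 (1992) 859--868.
\bibitem{Shamir} A. Shamir, IP = PSPACE, J. ACM 39 (1992) 869--877.
\bibitem{Shapley} L. S. Shapley, Stochastic games, Proc. Natl. Acad. Sci. USA 39 (1953) 1095--1100.
\bibitem{Shen} A. Shen, IP = PSPACE: simplified proof, J. ACM 39 (1992) 878--880.
\bibitem{SM} L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, in: Proc. STOC, 1973.
\bibitem{TR} F. Thuijsman, T. E. S. Raghavan, Perfect information stochastic games and related classes, Internat. J. Game Theory 26 (1997) 403--408.
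\bibitem{UW} M. Ummels, D. Wojtczak, The complexity of Nash equilibria in stochastic multiplayer games, Log. Methods Comput. Sci. 7 (2011); arXiv:1109.4017.
\bibitem{WGGZ} X. Wen, X. P. Guo, X. Guo, Z. Zheng, Approximation and error bounds for zero-sum stopping games with probability criteria, arXiv:2611.20428 (2026).
\bibitem{Woj} D. Wojtczak, On strong NP-completeness of rational problems, arXiv:1802.09465 (2018).
\end{thebibliography}

\end{document}
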